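# A Short Convergence Proof for the Retrospective Trust-Region Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of global convergence for the retrospective trust-region method of Bastin, Malmedy, Mouffe, Toint and Tomanos. Under their first-order assumptions, the gradients tend to zero. Under their second-order assumptions, bounded iterates have a second-order critical limit point, and every limit point is second-order critical if small radii grow after very successful iterations. For the second-order results, the Lipschitz condition on the model Hessian must extend back to the previous iterate. This is automatic for quadratic models, and an example shows that the results are false without it. All three conclusions follow from the same two elementary lemmas.

**Keywords:** unconstrained optimization, trust-region methods, retrospective radius update, global convergence.

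## 1 Introduction

A trust-region method adjusts its radius by comparing the change in the objective function with the change predicted by a model (see Conn, Gould and Toint, 2000). In the retrospective method of Bastin, Malmedy, Mouffe, Toint and Tomanos (2007), hereafter BMMTT, this comparison uses the model built after the step. Their main result is that the method still converges globally to first- and second-order critical points. To prove it, they compare the reductions predicted by successive models, once for each order of criticality, and then appeal to a chain of theorems from Chapter 6 of Conn et al. (2000).

The closest later analysis known to us is that of Rieussec and Bastin (2026*a*, 2026*b*), who treat quadratic models and several radius updates, including the retrospective one. They bound the radius below by a multiple of the smallest gradient norm encountered, deduce that $\liminf\|g_k\|=0$, and cite the classical argument for the full limit. A further lower bound on the radius supports their second-order theory. They also obtain complexity bounds and results for growing model Hessians, which we do not pursue. Curtis, Lubberts and Robinson (2018) give concise analyses, but for different radius updates.

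Our proof uses nothing beyond calculus, and it is shorter for three reasons.

- We compare the new model's prediction with the *achieved* reduction. One Taylor estimate then controls both ratios, at both orders.
- One lemma drives the iterates out of sets where the gradient is large and out of compact sets where the curvature is negative. It needs no global lower bound on the radius and no separate case for finitely many successful iterations.
- The passage from $\liminf$ to $\lim$ is a telescoping sum.

Several underlying ideas are classical. The full limit for the basic method is due to Thomas (1975), and a bound of the type (3.6) below appears in the argument of Shultz, Schnabel and Byrd (1985); see also Nocedal and Wright (2006, Theorem 4.6). Bounding a radius through the last rejected step is standard. The use of radius growth to leave a saddle point goes back to Shultz et al. (1985) and Conn et al. (2000, Section 6.6).

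Section 2 recalls the algorithm and Section 3 contains the proof. Section 4 shows that two statements of BMMTT need qualification for nonquadratic models: their Lipschitz assumption must include the previous iterate, and their local Theorem 3.9 needs an additional hypothesis. Section 5 concludes. All references to BMMTT are to the 2007 report.

## 2 The retrospective trust-region algorithm

Let $f:\mathbb R^n\to\mathbb R$ be twice continuously differentiable and bounded below. At iteration $k$ we have an iterate $x_k$, a twice continuously differentiable model $m_k$, and a Euclidean ball $\mathcal B_k$ with centre $x_k$ and radius $\Delta_k>0$. We write $f_k=f(x_k)$ and $g_k=\nabla_x f(x_k)$.

> **Algorithm 2.1: Retrospective trust-region algorithm (RTR)**
>
> **Step 0: Initialization.** Choose $x_0$, $m_0$, $\Delta_0>0$ and constants $0<\eta_1<1$, $0<\tilde\eta_1\le\tilde\eta_2<1$, $0<\gamma_1\le\gamma_2<1$. Set $k=0$.
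>
> **Step 1: Trial step.** Choose $s_k$ with $\|s_k\|\le\Delta_k$, and let $\delta_k=m_k(x_k)-m_k(x_k+s_k)$.
>
> **Step 2: Acceptance.** Let $\rho_k=(f_k-f(x_k+s_k))/\delta_k$. If $\rho_k\ge\eta_1$, the iteration is *successful* and $x_{k+1}=x_k+s_k$. Otherwise $x_{k+1}=x_k$.
>
> **Step 3: New model.** Choose $m_{k+1}$. If the iteration was successful, let
> $$\tilde\rho_{k+1}=\frac{f_k-f_{k+1}}{m_{k+1}(x_k)-m_{k+1}(x_{k+1})}.$$
>
> **Step 4: New radius.** Choose
> $$\Delta_{k+1}\in\begin{cases}[\Delta_k,\infty)&\text{after a success with }\tilde\rho_{k+1}\ge\tilde\eta_2,\\ [\gamma_2\Delta_k,\Delta_k)&\text{after a success with }\tilde\eta_1\le\tilde\rho_{k+1}<\tilde\eta_2,\\ [\gamma_1\Delta_k,\gamma_2\Delta_k)&\text{otherwise.}\end{cases}$$
> Return to Step 1 with $k+1$ in place of $k$.

A ratio with zero denominator is deemed to fail its tests. We call iteration $k$ *very successful* if $\rho_k\ge\eta_1$ and $\tilde\rho_{k+1}\ge\tilde\eta_2$. Apart from the positivity of the radii, we use only two consequences of Step 4:

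$$\gamma_1\|s_k\|\le\Delta_{k+1}\le\gamma_2\Delta_k\quad\text{if iteration $k$ is unsuccessful,}\tag{2.1}$$

$$\Delta_{k+1}\ge\Delta_k\quad\text{if iteration $k$ is very successful.}\tag{2.2}$$

## 3 Convergence theory

The first-order assumptions are those of BMMTT.

**A.1** $\|\nabla_{xx}f(x)\|\le\kappa_{\rm ufh}$ for all $x\in\mathbb R^n$.

**A.2** $m_k(x_k)=f_k$ and $\nabla_x m_k(x_k)=g_k$ for all $k$.

**A.3** $\|\nabla_{xx}m_k(x)\|\le\kappa_{\rm umh}-1$ for all $x\in\mathbb R^n$ and all $k$.

**A.4** For some $\kappa_{\rm mdc}\in(0,1)$ and all $k$,
$$\delta_k\ge\kappa_{\rm mdc}\|g_k\|\min\big[\|g_k\|/\beta_k,\Delta_k\big],\qquad\text{where }\beta_k=1+\max_{x\in\mathcal B_k}\|\nabla_{xx}m_k(x)\|.$$

By A.4, $\delta_k\ge0$. Hence $(f_k)$ is nonincreasing and has a finite limit $f_\infty$. We set

$$\kappa=\kappa_{\rm ufh}+\kappa_{\rm umh},\qquad \theta=\min\big[1-\eta_1,\ \eta_1(1-\tilde\eta_2)\big].$$

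We measure the model error along the step by

$$\omega_k=\max_{j,\,y}\|\nabla_{xx}f(y)-\nabla_{xx}m_j(y)\|.\tag{3.1}$$

Here $y$ ranges over the segment $[x_k,x_k+s_k]$, while $j$ takes the value $k$ and, if iteration $k$ is successful, also the value $k+1$. For each such $j$, the point $x_j$ is an end of the segment. Note that $\omega_k\le\kappa$ and $\beta_k\le\kappa$.

Our first lemma handles both ratios at once.

**Lemma 3.1** Under A.2, iteration $k$ is very successful whenever $\delta_k>0$ and $\omega_k\|s_k\|^2\le\theta\delta_k$.

**Proof.** For each $j$ in (3.1), the function $f-m_j$ and its gradient vanish at $x_j$. By Taylor's theorem, at the other end of the segment we have
$$|f-m_j|\le\tfrac12\omega_k\|s_k\|^2\le\theta\delta_k.\tag{3.2}$$
Let $a=f_k-f(x_k+s_k)$. With $j=k$, (3.2) gives $a\ge(1-\theta)\delta_k\ge\eta_1\delta_k>0$, so the iteration is successful. We may therefore also take $j=k+1$. The denominator of $\tilde\rho_{k+1}$ equals $a+(m_{k+1}-f)(x_k)$, and so differs from $a$ by at most $\theta\delta_k\le(1-\tilde\eta_2)a$. It is thus positive and at most $(2-\tilde\eta_2)a\le a/\tilde\eta_2$. Hence $\tilde\rho_{k+1}\ge\tilde\eta_2$. □

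For a given run of the algorithm, call $S\subseteq\mathbb R^n$ a *descent set* if there are constants $c,r>0$ such that, for all sufficiently large $k$ with $x_k\in S$,

$$\delta_k\ge c\min[\Delta_k,r]^2,\qquad\text{and}\qquad \omega_k\le\theta c\ \text{ whenever }\|s_k\|\le r.\tag{3.3}$$

The second lemma shows that the iterates cannot remain in such a set.

**Lemma 3.2** Assume A.1–A.4, and let $S$ be a descent set.

(i) For each $\epsilon>0$, every sufficiently late iteration with $x_k\in S$ is very successful and has $\Delta_k\le\epsilon$.

(ii) $x_k\notin S$ for infinitely many $k$.

**Proof.** By (3.3) and Lemma 3.1, a sufficiently late iteration with $x_k\in S$ is very successful if $\|s_k\|\le r$.

Take $k$ large with $x_k\in S$, and let $j\ge k$ be the first successful iteration from $k$ on. It exists, because failures leave the iterate in $S$ and, by (2.1), eventually bring the radius below $r$. Either $j=k$, or iteration $j-1$ failed, in which case $\Delta_j\ge\gamma_1\|s_{j-1}\|>\gamma_1r$. In both cases (3.3) gives
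$$f_k-f_\infty\ \ge\ f_j-f_{j+1}\ \ge\ \eta_1c\min[\Delta_k,\gamma_1r]^2.$$
The left-hand side tends to zero. Hence $\Delta_k\le\min[\epsilon,r]$ for all large $k$ with $x_k\in S$, which proves (i).

If all late iterates were in $S$, then by (i) and (2.2) the positive radii would tend to zero while being eventually nondecreasing. This is impossible, which proves (ii). □

### 3.1 Convergence to First-Order Critical Points

We can now prove Theorem 3.7 of BMMTT, which contains their Theorems 3.5 and 3.6.

**Theorem 3.3** Under A.1–A.4, $\lim_{k\to\infty}\|g_k\|=0$.

**Proof.** Fix $\epsilon>0$, and let $c=\kappa/\theta$ and $r=\kappa_{\rm mdc}\epsilon/c\le\epsilon/\kappa$. If $\|g_k\|\ge\epsilon$, then A.4 gives
$$\delta_k\ge cr\min[\Delta_k,r]\ge c\min[\Delta_k,r]^2.$$
Also $\omega_k\le\kappa=\theta c$. Thus $\{x:\|\nabla_xf(x)\|\ge\epsilon\}$ is a descent set, and Lemma 3.2(ii) yields
$$\liminf_{\ell\to\infty}\|g_\ell\|=0.\tag{3.4}$$

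Next, A.1 implies that $\|g_k\|-\|g_{k+1}\|\le\min[\|g_k\|,\kappa\Delta_k]$. Using $a^2-b^2\le2a(a-b)$ and then A.4, we find for every successful iteration that
$$\|g_k\|^2-\|g_{k+1}\|^2\le2\kappa\|g_k\|\min\big[\|g_k\|/\kappa,\Delta_k\big]\le\frac{2\kappa}{\eta_1\kappa_{\rm mdc}}(f_k-f_{k+1}).\tag{3.5}$$
For an unsuccessful iteration, both outer members of (3.5) vanish. Sum over iterations $k,\dots,\ell-1$, and let $\ell\to\infty$ along a subsequence on which $g_\ell\to0$, as (3.4) permits. This gives
$$\|g_k\|^2\le\frac{2\kappa}{\eta_1\kappa_{\rm mdc}}(f_k-f_\infty),\tag{3.6}$$
and the right-hand side tends to zero. □

### 3.2 Convergence to Second-Order Critical Points

Let $\lambda(x)$ and $\tau_k$ be the smallest eigenvalues of $\nabla_{xx}f(x)$ and $\nabla_{xx}m_k(x_k)$. A point $x$ is second-order critical if $\nabla_xf(x)=0$ and $\lambda(x)\ge0$. Three more assumptions are needed.

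**A.5** If $\|g_k\|\to0$, then $\|\nabla_{xx}f(x_k)-\nabla_{xx}m_k(x_k)\|\to0$.

**A.6** For some $\kappa_{\rm lch}$ and all $k$, the Hessian $\nabla_{xx}m_k$ is $\kappa_{\rm lch}$-Lipschitz on $\mathcal B_k$ and, if $k\ge1$, on the segment $[x_{k-1},x_k]$.

**A.7** For some $\kappa_{\rm sod}\in(0,\frac12)$, we have $\delta_k\ge\kappa_{\rm sod}|\tau_k|\min[\tau_k^2,\Delta_k^2]$ whenever $\tau_k<0$.

These are the assumptions of BMMTT, except that their A.6 mentions only $\mathcal B_k$, which need not contain $x_{k-1}$. Their proof also needs continuity of the model Hessians on the segment, uniformly in $k$, at their equation (3.32). Example 4.1 shows that their second-order theorems are false if the segment is omitted. For quadratic models, A.6 holds trivially.

For $j$ and $y$ as in (3.1), we have $\|y-x_j\|\le\|s_k\|$, and A.6 gives
$$\begin{aligned}\|\nabla_{xx}f(y)-\nabla_{xx}m_j(y)\|\le{}&\|\nabla_{xx}f(y)-\nabla_{xx}f(x_j)\|\\&+\|\nabla_{xx}f(x_j)-\nabla_{xx}m_j(x_j)\|+\kappa_{\rm lch}\|s_k\|.\end{aligned}\tag{3.7}$$
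The middle term on the right tends to zero, by Theorem 3.3 and A.5. This provides a second family of descent sets.

**Lemma 3.4** Under A.1–A.7, every compact set $S$ on which $\lambda<0$ is a descent set.

**Proof.** Choose $\sigma>0$ with $\lambda\le-2\sigma$ on $S$, and let $c=\kappa_{\rm sod}\sigma$. For large $k$ with $x_k\in S$, Theorem 3.3 and A.5 give $\tau_k\le-\sigma$. Then A.7 gives $\delta_k\ge c\min[\Delta_k,r]^2$ for any $r\in(0,\sigma]$.

The Hessian of $f$ is uniformly continuous on the compact set of points within distance $\sigma$ of $S$. We may therefore choose $r\in(0,\sigma]$ so that the first and third terms on the right of (3.7) are at most $\theta c/3$ whenever $x_k\in S$ and $\|s_k\|\le r$. The middle term is at most $\theta c/3$ for large $k$. Hence (3.3) holds. □

Theorem 3.10 of BMMTT follows at once.

**Theorem 3.5** Under A.1–A.7, a bounded sequence of iterates has a second-order critical limit point.

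**Proof.** The gradient vanishes at every limit point, by Theorem 3.3. If $\lambda<0$ at all of them, then $\limsup\lambda(x_k)<0$ by boundedness and continuity. The closure of some tail of $(x_k)$ is then a compact set on which $\lambda<0$. By Lemma 3.4 it is a descent set, contrary to Lemma 3.2(ii). □

To reach every limit point, we require that, for some $\gamma_3>1$ and $\Delta_{\max}>0$,
$$\Delta_{k+1}\ge\gamma_3\Delta_k\quad\text{if iteration $k$ is very successful and }\Delta_k\le\Delta_{\max}.\tag{3.8}$$
This is condition (3.34) of BMMTT without its upper bound, and with the ratio indexed as in Step 4. The next result is their Theorem 3.11. It does not require bounded iterates.

**Theorem 3.6** Under A.1–A.7 and (3.8), every limit point of the iterates is second-order critical.

**Proof.** Let $x_*$ be a limit point. Its gradient vanishes, so suppose that $\lambda(x_*)<0$. Choose $R>0$ such that $\lambda<0$ on the closed ball $S$ with centre $x_*$ and radius $2R$. By Lemma 3.4, $S$ is a descent set. Let $\epsilon=\min[\Delta_{\max},(1-1/\gamma_3)R]$, and take $k$ so large that Lemma 3.2(i) applies from $k$ on, with $\|x_k-x_*\|\le R$.

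Suppose that $x_k,\dots,x_\ell\in S$. These iterations are then very successful with radii at most $\epsilon$, so (3.8) applies to each of them. Hence
$$\|x_{\ell+1}-x_k\|\le\sum_{j=k}^{\ell}\Delta_j\le\Delta_\ell\sum_{i\ge0}\gamma_3^{-i}\le\frac{\epsilon}{1-1/\gamma_3}\le R,$$
and $x_{\ell+1}\in S$. By induction the iterates never leave $S$, contrary to Lemma 3.2(ii). □

As printed, condition (3.34) of BMMTT tests $\tilde\rho_k$ instead of $\tilde\rho_{k+1}$. On that reading the growth begins one iteration later, and the same proof works with $\epsilon$ halved.

The proof of global convergence is now complete. We add a local result corresponding to Theorem 3.9 of BMMTT. That theorem assumes only A.1–A.5 and is false for general models (Example 4.2). We prove it unchanged for quadratic models, and under additional hypotheses otherwise. The argument that traps the iterates is classical (see Moré and Sorensen, 1983), and a bound on the step by the gradient plays the same role in Rieussec and Bastin (2026*b*, Theorem 4.3).

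**Theorem 3.7** Assume A.1–A.5. Let $x_*$ be a limit point with $\lambda(x_*)>0$, and let $s_k\ne0$ for large $k$. Assume also that the models are quadratic or, more generally, that A.6 holds and, for some $\kappa_s>0$,
$$\|s_k\|\le\kappa_s\|g_k\|\quad\text{for all large $k$ with $x_k$ in a fixed neighbourhood of }x_*.\tag{3.9}$$
Then $x_k\to x_*$, all sufficiently late iterations are very successful, and $\inf_k\Delta_k>0$.

**Proof.** Suppose first that the models are quadratic. By Theorem 3.3 and A.5, there is $\sigma>0$ such that $\tau_k\ge\sigma$ for large $k$ with $x_k$ near $x_*$. Then $0\le\delta_k\le\|g_k\|\|s_k\|-\frac12\sigma\|s_k\|^2$. So (3.9) holds in this case too.

Since $\lambda(x_*)>0$, some closed ball with centre $x_*$ and radius $2R$ lies in the neighbourhood of (3.9) and contains no other critical point. By Theorem 3.3, only finitely many iterations have $R\le\|x_k-x_*\|\le2R$. By the same theorem and (3.9), late steps taken from the ball have length at most $R$. A late iterate within distance $R$ of $x_*$ is therefore followed by another. Thus the sequence is bounded and $x_*$ is its only limit point.

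It follows that $s_k\to0$, and then $\omega_k\to0$ by (3.7). For large $k$, A.4 and (3.9) give
$$\delta_k\ge\frac{\kappa_{\rm mdc}}{\kappa_s}\min\Big[\frac1{\kappa\kappa_s},1\Big]\|s_k\|^2>0.$$
Lemma 3.1 and (2.2) complete the proof. □

## 4 Two examples

The first example explains the form of A.6.

**Example 4.1** Let $f(u,v)=u^2+\cos v$, with $\tilde\eta_1=\tilde\eta_2=\gamma_1=\frac12$ and $\gamma_2=\frac34$. Let $\phi$ be a smooth function with compact support in $(\frac32,3)$ and $\phi(2)=9$. Define
$$x_k=(2^{-k},0),\qquad\Delta_k=2^{-k-1},\qquad s_k=(-\Delta_k,0),\qquad m_k(u,v)=f(u,v)+4^{-k}\phi(2^ku).$$
The Hessians of $f$ and $m_k$ are uniformly bounded, and $m_k=f$ on $\mathcal B_k$. Hence $\rho_k=1$, assumptions A.1–A.3 and A.5 hold, and A.6 holds on $\mathcal B_k$. Since $\delta_k=3\Delta_k^2$, $\|g_k\|=4\Delta_k$ and $\tau_k=-1$, assumptions A.4 and A.7 hold as well.

However, $m_{k+1}(x_k)=f_k+9\Delta_k^2$, so $\tilde\rho_{k+1}=3/(3+9)=\frac14$. Step 4 therefore allows the radius to be halved, and (3.8) is never invoked. This is a valid run of Algorithm RTR, and it converges to the saddle point $(0,0)$. Theorems 3.5 and 3.6 thus fail if A.6 is imposed on $\mathcal B_k$ alone.

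The second example explains the hypothesis (3.9).

**Example 4.2** Let $f(x)=-\cos x$, $m_k=f$ and $\Delta_k=8$. Let $x_k=2^{-k}$ for even $k$ and $x_k=2\pi+2^{-k}$ for odd $k$, with $s_k=x_{k+1}-x_k$. Both ratios equal one. With $t=2^{-k}$, we have $\|g_k\|=\sin t$, $\beta_k=2$ and
$$\delta_k=\cos\tfrac t2-\cos t\ge\tfrac t2\sin\tfrac t2\ge\tfrac14\sin^2t.$$
So A.4 holds with $\kappa_{\rm mdc}=\frac12$. Assumption A.7 is vacuous, and the other assumptions are immediate. The Hessian is positive at the limit point $0$, yet the iterates do not converge.

## 5 Conclusion and perspectives

Global convergence of the retrospective method reduces to two facts. A small model error makes both ratios acceptable, and the iterates cannot remain in a descent set. The first-order result holds under the original assumptions, and the second-order results hold once A.6 covers the previous step.

Because only (2.1) and (2.2) were used, Theorems 3.3, 3.5 and 3.7 also cover the step-based update implemented in Section 4 of BMMTT, as long as the steps are nonzero. Trust regions defined by uniformly equivalent norms are covered too: multiplying all radii by the equivalence constant restores $\|s_k\|\le\Delta_k$ and changes only the constants in our estimates. It would be interesting to know whether a similar argument applies when the objective function is evaluated inexactly.
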